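# Shape-Robust Regret for Gamma Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Gamma Thompson sampling (TS) assume that each arm keeps one shape forever. We let an adaptive adversary choose a new shape at every pull, with the means fixed and the shapes bounded below by unknown constants. When observations are rewards, unmodified TS with an information-tempered prior loses nothing. Its worst-case regret has the Burnetas–Katehakis constant of the instance with the smallest allowed shapes. When observations are costs, no policy has this property. For any two means and any $\delta>0$, a two-point shape mixture forces regret $T^{1-\delta}$ on every policy that attains the Gamma constant. The asymmetry comes from an exact criterion: mixing over shapes shortens the information projection of a Gamma law onto mean $b$ if and only if $b$ lies strictly between its mode and its mean. For rewards, we also identify the largest convex extension of the Gamma family that an optimal policy can tolerate, up to a tail condition. It contains no lognormal law. For costs, we determine the best constant compatible with shape mixing and attain it.

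## 1 Introduction

Thompson sampling (Thompson, 1933) explores only as much as its likelihood and prior call for. With unknown dispersion, the prior decides whether this is enough (Honda & Takemura, 2014). For Gamma rewards with unknown mean and shape, Anonymous (2026) proves that information-tempered matching (ITM) priors attain the information bound of Burnetas & Katehakis (1996). That proof uses the exact law of the sufficient statistics, so all rewards of an arm must share one shape. The same paper simulates shape mixtures and lognormal rewards, with no guarantee for either. We ask whether the shape needs to be constant at all.

There is reason to expect that it does. Fan & Glynn (2021) show that optimized algorithms for one-parameter families can suffer polynomial regret under slight misspecification. A changing shape also seems well suited to cause *lockout*, in which a few nearly equal low rewards stop the optimal arm from being pulled. After one low reward, an adversary can pick the shape most likely to repeat it.

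Gaussian testing points the other way. At small levels, Student's test is conservative for scale mixtures (Benjamini, 1983; Bakirov & Székely, 2006). Projection onto a convex hull gives likelihood ratios that are valid throughout the hull (Li, 1999; Larsson et al., 2024), even against adaptive adversaries (Brandão et al., 2020). Closest to our argument, Grünwald et al. (2024) give a variance criterion for this projection to be a single member of an exponential family. They verify it for a Gaussian mean with unknown variance. We follow their strategy for the Gamma mean, where the variance comparison turns out to change sign.

Let $K_{\inf}(\theta,b)$ be the smallest KL divergence from the Gamma law with mean and shape $\theta=(m,k)$ to a Gamma law with mean $b\ne m$. Let $K_{\rm mix}(\theta,b)$ be the infimum over mixtures of such laws. We prove

$$K_{\rm mix}(\theta,b)=K_{\inf}(\theta,b)\quad\Longleftrightarrow\quad b>m\ \text{ or }\ b\le m(1-1/k).\tag{1}$$

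For $k\ge1$, the number $m(1-1/k)$ is the mode. Reward maximization uses only $b>m$, while cost minimization uses $b<m$.

**Contributions.**

1. *A mode–mean criterion.* We prove (1) for all means and shapes (Theorem 5).
2. *Sharp regret under adaptive shapes.* Ordinary ITM-TS attains the information constant in the worst case over adaptive shape sequences (Theorem 9 and Corollary 10). The constant-shape theorem of Anonymous (2026) is a special case.
3. *The limit of robustness.* An explicit family of moment inequalities describes the contaminations that an optimal policy can tolerate (Theorems 9 and 13). Every lognormal law defeats every optimal policy at small gaps (Proposition 14).
4. *The price for costs.* Optimality on Gamma costs forces nearly linear regret on some shape mixtures (Theorem 15). We find the optimal robust constant and show exactly when it equals the Gamma constant (Theorem 16).

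## 2 Model and changing shapes

Put $\mathcal I(r)=r-1-\log r$ and $B(k)=k\log k-k-\log\Gamma(k)$. The Gamma law $P_{m,k}$ with mean $m$ and shape $k$ has density

$$f_{m,k}(x)=x^{-1}\exp\{B(k)-k\,\mathcal I(x/m)\},\qquad x>0.\tag{2}$$

There are finitely many arms, with fixed means $\mu_a$ and a unique best mean $\mu^\star=\mu_{a^\star}$. Best means largest, except in Section 6. At round $t$, the environment sees the past and the chosen arm $A_t$. It then picks a law with a density on $(0,\infty)$ and mean $\mu_{A_t}$, from which the observation is drawn. The learner does not see this law.

Write $X_{a,i}$ and $P_{a,i}$ for the $i$th observation of arm $a$ and its law. So that these exist for all $i$, we let the learner cycle through the arms after the horizon. With pull counts $N_a(T)$ and gaps $\Delta_a=|\mu^\star-\mu_a|$, the regret is $R_T=\sum_a\Delta_a\mathbb EN_a(T)$.

TS always uses the constant-shape likelihood and a prior $\pi(dm,dk)=w(k)\,dk\,dm/m$. After two pulls of each arm, it draws independent posterior means $\widetilde\mu_{a,t}$ and plays the largest.

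### 2.1 Gamma identities

Let $\psi$ and $\psi_1$ be the digamma and trigamma functions, and set

$$h(k)=B'(k)=\log k-\psi(k),\qquad V(k)=-h'(k)=\psi_1(k)-1/k,\qquad A(k)=B(k)-kh(k).$$

Both $h$ and $V$ decrease from $\infty$ to $0$, and $A$ increases. The bound $\Gamma(k+1)\ge k^ke^{-k}$ and Stirling's lower bound give

$$e^{B(k)}\le\min\{k,\sqrt{k/(2\pi)}\}.\tag{3}$$

For $\theta=(m,k)$ and $r=m/b$, the moments of $(X,\log X)$ give

$$\mathbb E_\theta\,\mathcal I(X/b)=h(k)+\mathcal I(r),\qquad \operatorname{Var}_\theta\mathcal I(X/b)=V(k)+(r-1)^2/k.\tag{4}$$

Since $\max_\kappa\{B(\kappa)-\kappa v\}=A(h^{-1}(v))$, we obtain the projection formula of Anonymous (2026), on either side of $m$:

$$K_{\inf}(\theta,b):=\min_\kappa \mathrm{KL}(P_\theta,P_{b,\kappa})=A(k)-A(q),\qquad h(q)=h(k)+\mathcal I(r).\tag{5}$$

We call $q$ the *projected shape*. The function $K_{\inf}$ is continuous and increases as $b$ moves away from $m$. For $b\neq m$, the associated likelihood ratio is

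$$e_{\theta,b}(x):=\frac{f_\theta(x)}{f_{b,q}(x)}\propto x^\alpha e^{-\beta x},\qquad \alpha=k-q>0,\quad \beta=\frac km-\frac qb.\tag{6}$$

A policy is *uniformly efficient* on a class if $R_T=o(T^\delta)$ for every $\delta>0$ and every instance in the class. A two-armed policy is *sharp* if, on every constant-shape Gamma instance, the suboptimal arm satisfies $\limsup_T\mathbb EN_a(T)/\log T\le1/K_{\inf}(\theta_a,\mu^\star)$.

### 2.2 Prior and tail regularity

**Assumption 1 (Prior).** *The weight $w$ is positive and continuous, and $\int_0^\infty\min(k,1)\,w(k)\,dk<\infty$.*

The ITM weight $A'(k)[1+e^{2A(k)}]^{-\eta}$ is comparable to $k^{-1}(1+k)^{-\eta}$, so it qualifies for every $\eta>0$.

**Assumption 2 (Tails).** *There are $\lambda\in(0,1]$ and $M<\infty$ such that every law used for arm $a$ has density at most $Mf_{\mu_a,\lambda}$ outside $[\mu_a/2,2\mu_a]$.*

The learner knows neither constant. All Gamma laws with shape $\kappa\ge\lambda$ satisfy this assumption with one $M$. Indeed, by (3), the density ratio outside the interval is at most $\kappa\exp\{-B(\lambda)-(\kappa-\lambda)\mathcal I(1/2)\}$, which is bounded in $\kappa$.

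## 3 Information projection onto shape mixtures

Let $\mathcal M_b$ be the set of finite mixtures of the laws $P_{b,\kappa}$, $\kappa>0$. Define

$$K_{\rm mix}(P,b)=\inf_{Q\in\mathcal M_b}\mathrm{KL}(P,Q),$$

and write $K_{\rm mix}(\theta,b)$ when $P=P_\theta$. In the notation of (5)–(6), put

$$\zeta=k(1-1/r)=\alpha-\beta b,\qquad F(r,k)=V(q)-V(k)-(r-1)^2/k.$$

By (4), $F$ is the variance of $\mathcal I(X/b)$ under the projection minus its variance under $P_\theta$. The right side of (1) says that $\zeta\notin(0,1)$.

**Lemma 3 (Variance comparison).** *If $\zeta<0$, then $\beta>0$. If $\zeta>0$, then $\beta$ has the sign of $\zeta-1$. Moreover, $F>0$ when $\zeta<0$ or $\zeta>1$. When $\zeta=1$, we have $F=0$ and $\partial_rF>0$.*

*Proof.* Scale so that $b=1$. If $\zeta<0$, then $\beta>\alpha>0$. If $\zeta>0$, put $y=k/r$, so that $k=y+\zeta$ and $\beta=y-q$. Thus $\beta$ has the sign of

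$$h(q)-h(y)=\zeta/y-\{\psi(y+\zeta)-\psi(y)\}.$$

Since $\psi$ is strictly concave, $\{\psi(y+\zeta)-\psi(y)\}/\zeta$ strictly decreases in $\zeta$. It equals $1/y$ at $\zeta=1$. This proves the claims about $\beta$.

Binet's formula gives $h(k)=\int_0^\infty e^{-kz}\omega(z)\,dz$, where $\omega(z)=(1-e^{-z})^{-1}-z^{-1}$. We have $\omega'(z)=z^{-2}-\{4\sinh^2(z/2)\}^{-1}>0$. Therefore $k^2V(k)=\int_0^\infty ze^{-z}\omega(z/k)\,dz$ has negative derivative, that is,

$$-V'(k)/V(k)>2/k.\tag{7}$$

For fixed $k$, (5) gives $\partial_rq=-(r-1)/\{rV(q)\}$, and hence

$$\partial_rF=(r-1)\left\{\frac{-V'(q)}{rV(q)}-\frac2k\right\}.$$

By (7), the expression in braces exceeds $2/(rq)-2/k$. This is nonnegative whenever $\beta\ge0$.

On $r<1$, the function $F$ therefore strictly decreases to $F(1,k)=0$. The range $\zeta\ge1$ is $k>1$ and $r\ge r_1:=k/(k-1)$, and there $\partial_rF>0$. At $r_1$ we have $\beta=0$ and $q=k-1$. The trigamma recurrence gives $V(k-1)-V(k)=1/\{k(k-1)^2\}$, so $F(r_1,k)=0$. □

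The next lemma is the usual first-order condition for a reverse information projection (Li, 1999).

**Lemma 4 (Contamination).** *If $P$ has a density $p$ and $\mathbb E_Pe_{\theta,b}\in(1,\infty]$, then for all small $\epsilon>0$,*

$$\mathrm{KL}\big(P_\theta,(1-\epsilon)P_{b,q}+\epsilon P\big)<K_{\inf}(\theta,b).$$

*Proof.* With $U=p/f_{b,q}$, the right side minus the left is $\mathbb E_\theta\log\{1+\epsilon(U-1)\}$. As $\epsilon$ decreases from $1/2$ to $0$, the function $\epsilon^{-1}\log\{1+\epsilon(U-1)\}$ increases to $U-1$ and is at least $-2\log2$. Its expectation tends to $\mathbb E_\theta U-1=\mathbb E_Pe_{\theta,b}-1>0$. □

**Theorem 5 (Mode–mean criterion).** *For $\theta=(m,k)$ and $b\ne m$, the following are equivalent:*

1. *$\mathbb E_{b,\kappa}\,e_{\theta,b}\le1$ for every $\kappa>0$;*
2. *$K_{\rm mix}(\theta,b)=K_{\inf}(\theta,b)$;*
3. *$b>m$ or $b\le m(1-1/k)$.*

*Proof.* Under statement 1, Jensen's inequality gives, for $Q\in\mathcal M_b$,

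$$\mathrm{KL}(P_\theta,Q)\ge\mathbb E_\theta\log e_{\theta,b}-\log\mathbb E_Qe_{\theta,b}\ge K_{\inf}(\theta,b).$$

Together with Lemma 4, this shows that statements 1 and 2 are equivalent.

If $0<\zeta<1$, then $\beta<0$, and $\mathbb E_{b,\kappa}e_{\theta,b}=\infty$ for $\kappa\le-\beta b$. If $\zeta=1$, then $e_{\theta,b}(x)=x/b$ and statement 1 holds.

It remains to treat $\zeta<0$ and $\zeta>1$, where $\beta>0$. Define $\Phi_\mu(\kappa)=\log\mathbb E_{\mu,\kappa}[X^\alpha e^{-\beta X}]$. The Gamma integral gives

$$\begin{aligned}\Phi_\mu(\kappa)&=\alpha\log\mu+\kappa\log\kappa+\log\frac{\Gamma(\kappa+\alpha)}{\Gamma(\kappa)}-(\kappa+\alpha)\log(\kappa+\beta\mu),\\ \Phi_\mu'(\kappa)&=h(\kappa)-h(\kappa+\alpha)-\mathcal I\Big(\frac{\kappa+\alpha}{\kappa+\beta\mu}\Big).\end{aligned}\tag{8}$$

Let $\kappa$ be any stationary point of $\Phi_b$. Put $k'=\kappa+\alpha$ and $r'=k'/(\kappa+\beta b)$. By (8), $\kappa$ is the projected shape of $(br',k')$. This law has the same value of $\zeta$, because $k'(1-1/r')=\alpha-\beta b$. Differentiating again and using Lemma 3,

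$$\Phi_b''(\kappa)=-V(\kappa)+V(k')+(r'-1)^2/k'=-F(r',k')<0.$$

Every stationary point is thus a strict local maximum. Two of them would enclose a local minimum, so the stationary point $q$ is the only one and is the global maximum. Finally, $\mathbb E_{b,\kappa}e_{\theta,b}=\exp\{\Phi_b(\kappa)-\Phi_b(q)\}\le1$. □

## 4 Consequences for ordinary Thompson sampling

Let $\mathcal S_\mu$ be the set of laws $P$ with a density and mean $\mu$ such that

$$\mathbb E_P[X^\alpha e^{-\beta X}]\le\sup_{\kappa>0}\mathbb E_{\mu,\kappa}[X^\alpha e^{-\beta X}]\qquad\text{for all }0<\alpha<\beta\mu.\tag{9}$$

This class is convex and contains every mixture of Gamma laws with mean $\mu$.

For one arm, write $L_n(\theta)=\prod_{i\le n}X_if_\theta(X_i)$ for the likelihood, up to a factor free of $\theta$. Let $p_{a,n}(b)$ be the posterior probability that the mean of arm $a$ is at least $b$, after $n$ observations. Appendix A shows that the posterior is proper for $n\ge2$.

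### 4.1 Recovery of the optimal arm

We first bound the marginal likelihood on every possible history. Restricting the integral to a ball of radius $n^{-1/2}$ is standard (see Clarke & Barron, 1990).

**Lemma 6 (Pathwise evidence bound).** *Let $D$ be a compact subset of $(b,\infty)\times(0,\infty)$. There is $c>0$ such that, for all $n\ge1$, all data and all $\vartheta\in D$,*

$$\int_{m\ge b}L_n\,d\pi\ge\frac cn\,L_n(\vartheta).$$

*Proof.* In the coordinates $\xi=(k,k/m)$, the function $\log L_n$ is an affine function minus $n\Psi(\xi)$, where $\Psi(\xi)=\log\Gamma(\xi_1)-\xi_1\log\xi_2$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $D$ in these coordinates stays inside the parameter region $m>b$. On this neighborhood, the prior density is bounded below and the Hessian of $\Psi$ is bounded.

Average $\log L_n$ over the disc of radius $\delta/\sqrt n$ centered at $\vartheta$. Linear terms cancel, so the average is at least $\log L_n(\vartheta)-C$, whatever the data. The disc has area of order $1/n$, and Jensen's inequality finishes the proof. □

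**Theorem 7 (Pessimism odds under adaptive laws).** *Suppose that Assumptions 1 and 2 hold and that every law used for the optimal arm lies in $\mathcal S_{\mu^\star}$. For $0<b<\mu^\star$, there are $C<\infty$ and $\rho<1$, depending only on $(w,\lambda,M,b,\mu^\star)$, such that*

$$\mathbb E\,\frac{1-p_{a^\star,n}(b)}{p_{a^\star,n}(b)}\le Cn\rho^n,\qquad n\ge2.\tag{10}$$

*Proof sketch.* The odds are a ratio of two prior integrals. Lemma 6 lets us compare each pessimistic parameter $\theta$ with an optimistic parameter chosen for that $\theta$. Away from $m=0$ and $k=0$, we choose the projection of $\theta$ onto a mean $b'\in(b,\mu^\star)$. Theorem 5 makes the likelihood ratio a supermartingale under every adaptive choice of laws, and the gap $\mu^\star-b'$ gives geometric decay. Near $m=0$ or $k=0$, one fixed comparison parameter suffices. Appendix B gives the full proof. □

### 4.2 The regret constant

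For a law $P$ with mean $\mu$, define its log-dispersion by $H(P)=\mathbb E_P\,\mathcal I(X/\mu)$. In particular, $H(P_{\mu,k})=h(k)$. We say that arm $a$ has *effective shape at least $k_a$* if, for a deterministic sequence $\varepsilon_n\to0$,

$$\frac1n\sum_{i\le n}H(P_{a,i})-h(k_a)\le\varepsilon_n\qquad\text{on every history.}\tag{11}$$

It has *effective shape $k_a$* if (11) holds for the absolute value of the left side. Write $\theta_a=(\mu_a,k_a)$. Under Assumption 2, every arm satisfies (11) for some $k_a>0$.

**Lemma 8 (Posterior tails).** *Under Assumptions 1 and 2 and (11), fix $b>\mu_a$ and $\epsilon>0$. With probability at least $1-Ce^{-cn}$,*

$$p_{a,n}(b)\le\exp[-n\{K_{\inf}(\theta_a,b)-\epsilon\}].$$

*If the effective shape equals $k_a$, the same holds for the bound $p_{a,n}(b)\ge\exp[-n\{K_{\inf}(\theta_a,b)+\epsilon\}]$. The constants $C,c>0$ do not depend on the environment's strategy.*

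Appendix A proves this lemma.

**Theorem 9 (Sharp regret under changing laws).** *Under the hypotheses of Theorem 7, suppose that a suboptimal arm has effective shape at least $k_a$. Then ordinary TS satisfies*

$$\mathbb EN_a(T)\le\frac{\{1+o(1)\}\log T}{K_{\inf}(\theta_a,\mu^\star)},\tag{12}$$

*uniformly over environments with the same means and the same $\lambda,M,k_a,(\varepsilon_n)$. In each environment where the effective shape equals $k_a$, (12) is an equality.*

*Proof sketch.* Theorem 7 bounds the pulls made with a draw below $b<\mu^\star$, and Lemma 8 bounds the others. For equality, the lower posterior tail in Lemma 8 shows that an arm with fewer pulls would be selected polynomially often. Appendix C proves both directions. □

The suboptimal arms need not belong to any class $\mathcal S_\mu$. Only their tails and log-dispersions matter.

**Corollary 10 (Constant shapes are the worst case).** *Fix $k_a>0$ for every arm. Let $\mathcal E$ consist of all environments that adaptively choose laws $P_{\mu_a,\kappa}$ with $\kappa\ge k_a$. Under Assumption 1, TS satisfies*

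$$\lim_{T\to\infty}\ \sup_{\mathcal E}\frac{R_T}{\log T}=\sum_{a\ne a^\star}\frac{\Delta_a}{K_{\inf}((\mu_a,k_a),\mu^\star)}.$$

*No policy that is uniformly efficient on constant-shape Gamma instances has a smaller worst-case constant.*

*Proof.* Take $\lambda=\min(1,\min_ak_a)$. Since $h$ decreases, (11) holds with $\varepsilon_n=0$, and Theorem 9 gives the upper bound. The class $\mathcal E$ contains the instance with constant shapes $k_a$. The bound of Burnetas & Katehakis (1996) on that instance gives both lower bounds. □

**Remark 11 (A lower bound on the shapes is needed).** Give two arms the shape $T^{-2}$. Swapping their means changes the law of the first $T$ rounds by $O(1/T)$ in KL divergence. Every policy then has regret of order $T$ under one of the two orderings.

## 5 Lockout outside the moment class

The next lemma uses the change of measure behind the fragility results of Fan & Glynn (2021). It applies to rewards and to costs.

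**Lemma 12 (Lockout of sharp policies).** *Let arm 2 be Gamma with mean $b$. Let arm 1 be iid with a law $Q$ whose mean is better than $b$. For every sharp policy and every $\theta$ whose mean is worse than $b$,*

$$\liminf_{T\to\infty}\frac{\log R_T}{\log T}\ge1-\frac{\mathrm{KL}(P_\theta,Q)}{K_{\inf}(\theta,b)}.$$

*Proof.* Suppose that two iid instances differ only in arm $a$, which has laws $P'$ and $P''$. For any $[0,1]$-valued function $Y$ of the first $T$ rounds, the chain rule and data processing give (Garivier et al., 2019)

$$\mathbb E'N_a(T)\,\mathrm{KL}(P',P'')\ge\mathbb E'Y\,\log(1/\mathbb E''Y)-\log2.\tag{13}$$

Take $a=1$, $P'=P_\theta$, $P''=Q$ and $Y=N_2(T)/T$. Sharpness gives $\mathbb E'N_1(T)\le\{1+o(1)\}\log T/K_{\inf}(\theta,b)$ and $\mathbb E'Y\to1$. Rearranging (13) proves the claim. □

We say that $Q$ *defeats* a policy at $b$ if $\liminf_T\log R_T/\log T>0$ on this instance, for every shape of arm 2.

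**Theorem 13 (Maximality).** *Let $P\notin\mathcal S_\mu$ have a density and mean $\mu$. There is a shape $q$ with the following property. For every small $\epsilon>0$, the law $(1-\epsilon)P_{\mu,q}+\epsilon P$ defeats every sharp reward policy at all $b<\mu$ close enough to $\mu$.*

*Proof.* Scale so that $\mu=1$. Choose $0<\alpha<\beta$ violating (9), and put

$$g(x)=x^\alpha e^{-\beta(x-1)},\qquad G(z)=\sup_\kappa\mathbb E_{1,\kappa}\,g^z,\quad z>0.$$

The function $g$ is bounded, so $G$ is finite, convex and continuous. The expectation $\mathbb E_{1,\kappa}g^z$ tends to $0$ as $\kappa\downarrow0$ and to $1$ as $\kappa\to\infty$. In particular, $G\ge1$. Since $g>1$ just to the left of $1$, we also have $G(z)\to\infty$ as $z\to\infty$.

We claim that $\mathbb E_Pg^z>G(z)>1$ for some $z\ge1$. If $G(1)>1$, take $z=1$. Otherwise, take $z$ slightly above the largest solution of $G=1$, and use $\mathbb E_Pg^z\ge(\mathbb E_Pg)^z\ge\mathbb E_Pg>1$.

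Because $G(z)>1$, the supremum is attained at some $q\in(0,\infty)$. By (8), $q$ is the projected shape at mean $1$ of

$$\theta=\Big(\frac{q+z\alpha}{q+z\beta},\ q+z\alpha\Big).$$

This law has mean below $1$, and $e_{\theta,1}=g^z/G(z)$. Thus $\mathbb E_Pe_{\theta,1}>1$. Lemma 4, continuity of $K_{\inf}$ in $b$, and Lemma 12 complete the proof. □

Consider any convex class of densities with mean $\mu$ that contains all the Gamma laws with that mean. If the class leaves $\mathcal S_\mu$, one of its members defeats every sharp policy, even with iid rewards. If it stays inside $\mathcal S_\mu$, TS tolerates adaptive choices from it, subject to Assumption 2.

**Proposition 14 (Lognormal rewards).** *Let $Q$ be lognormal with mean $\mu$ and $\operatorname{Var}(\log X)=2s>0$. Put $u=\sqrt{s^2+2s}$. Then $Q$ defeats every sharp reward policy at each $b\in(\mu e^{-u},\mu)$ satisfying*

$$\mathcal I(\mu e^{-u}/b)>se^{s-u}.\tag{14}$$

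*This condition holds for all $b$ close enough to $\mu$, and $Q\notin\mathcal S_\mu$.*

Appendix D proves this by applying Lemma 12 to laws concentrated near $\mu e^{-u}$.

## 6 Cost minimization

Now the best arm has the smallest mean, as when the observations are waiting times. The projections go downward and can land between the mode and the mean.

**Theorem 15 (Shape mixing defeats sharp cost policies).**

1. *Fix $0<\mu<b$ and $\delta>0$. There is a two-point mixture $Q\in\mathcal M_\mu$ such that every sharp cost policy has $R_T\ge T^{1-\delta}$ for all large $T$, when one arm has law $Q$ and the other is Gamma with mean $b$.*
2. *Fix $\mu,q>0$. For every small $\epsilon>0$, the law $\frac12P_{\mu,q-\epsilon}+\frac12P_{\mu,q+\epsilon}$ defeats every sharp cost policy at all $b>\mu$ close enough to $\mu$.*

*Proof sketch.* For the first part, a rare component with very small shape imitates the upper tail of a Gamma law whose mean is far above $b$. For the second, Lemma 3 gives $F<0$ just below $\zeta=1$, so splitting the projected shape lowers the divergence. Appendix D gives both calculations. □

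Sharp cost policies do exist (Appendix E), so robustness requires extra exploration on some Gamma instances. The next theorem says how much, and on which instances. For an iid instance with $P_a\in\mathcal M_{\mu_a}$, put

$$K_a^-=\inf_{0<b\le\mu^\star}K_{\rm mix}(P_a,b).$$

**Theorem 16 (The price of robustness for costs).** *Every cost policy that is uniformly efficient on iid finite shape mixtures satisfies, for each suboptimal arm,*

$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{K_a^-}.$$

*A single policy attains this bound on all such instances. It also has $R_T=O(\log T)$ under adaptive shapes with any unknown positive lower bound. For a Gamma arm,*

$$K_a^-=K_{\inf}(\theta_a,\mu^\star)\quad\Longleftrightarrow\quad\mu^\star\le\mu_a(1-1/k_a),$$

*and the ratio $K_{\inf}(\theta_a,\mu^\star)/K_a^-$ is unbounded over Gamma instances.*

*Proof sketch.* The lower bound follows from (13), and the equality criterion from Theorem 5. The policy plays the smallest lower confidence bound obtained from a countable mixture of supermartingales. Appendix E gives the construction and the full proof. □

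## 7 Discussion and conclusion

The two departures simulated by Anonymous (2026) fall on opposite sides of (9). For the mixture $\frac13P_{\mu,k/2}+\frac23P_{\mu,2k}$, Theorem 9 gives the exact regret constant of ITM-TS. The effective shape $\bar k$ solves $h(\bar k)=\frac13h(k/2)+\frac23h(2k)$.

The lognormal optimal arm in those experiments has $2s=\log(3/2)$. At $b=0.9\mu$, the two sides of (14) are about $0.132$ and $0.127$. Any Gamma competitor whose mean is within ten percent therefore forces polynomial regret. The simulations use lognormal competitors, which our lower bound does not cover.

Our results have three limits. The regret bounds are asymptotic. The optimality of TS concerns the worst case over shapes, and we do not claim it for each individual mixture. The cost policy establishes attainability and is not designed for efficient computation.

Within these limits, the constant-shape assumption can be dropped for rewards with no change to the algorithm or its worst-case constant. For costs, dropping it is free exactly on those Gamma instances where every suboptimal mode is at least the optimal mean.

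## A Posterior and concentration details

### A.1 The normalizer

For one arm, let $\bar X$ be the sample mean and $H_n=\log\bar X-n^{-1}\sum_i\log X_i$. All laws have densities, so $H_n>0$ almost surely for $n\ge2$. For every $m>0$,

$$\frac1n\sum_i\mathcal I(X_i/m)=H_n+\mathcal I(\bar X/m),\qquad \frac1n\log L_n(m,k)=B(k)-k\{H_n+\mathcal I(\bar X/m)\}.\tag{15}$$

By (2), $\int_0^\infty e^{-nk\mathcal I(\bar X/m)}dm/m=e^{-B(nk)}$. Hence $\int L_n\,d\pi=Z_n(H_n)$, where

$$Z_n(v)=\int_0^\infty w(k)\exp\big[n\{B(k)-kv\}-B(nk)\big]\,dk.$$

Given $k$, the posterior law of $\bar X/m$ is $P_{1,nk}$.

Since $B$ increases, (3) gives $Z_2(v)\le\int w(k)ke^{-2kv}dk<\infty$ for $v>0$. For the same reason, $Z_n(v)\le e^{(n-2)A(h^{-1}(v))}Z_2(v)$. This proves propriety. For a lower bound, use $e^{-B(nk)}\ge1/(nk)$ and integrate over a small fixed neighborhood of $h^{-1}(v)$. Together these bounds give

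$$n^{-1}\log Z_n(v)\longrightarrow A(h^{-1}(v)),\qquad v>0.\tag{16}$$

### A.2 Concentration under adaptive laws

Assumption 2 bounds $\mathbb E_P\exp\{\lambda\mathcal I(X/\mu_a)/2\}$ uniformly over the laws used for arm $a$. Suppose that $|g(x)|\le C\{1+\mathcal I(x/\mu_a)\}$. A second-order expansion then gives $\mathbb E_P\exp\{z(g-\mathbb E_Pg)\}\le e^{C'z^2}$ for $|z|\le z_0$, with uniform constants. Successive conditioning and Chernoff's bound yield, for each $\delta>0$,

$$\mathbb P\Big(\Big|\frac1n\sum_{i\le n}\{g(X_{a,i})-\mathbb E_{P_{a,i}}g\}\Big|>\delta\Big)\le2e^{-cn}.\tag{17}$$

This applies to $x$, $\log x$ and $\mathcal I(x/\mu_a)$.

### A.3 Proof of Lemma 8

Fix $\delta\in(0,b-\mu_a)$. Put $v=h(k_a)+\delta$ and $\iota=\mathcal I((\mu_a+\delta)/b)$. By (11), (15) and (17), the event $\{\bar X\le\mu_a+\delta,\ H_n\le v\}$ has probability at least $1-Ce^{-cn}$.

On this event, the Gamma Chernoff bound shows that the posterior probability of $m\ge b$ given $k$ is at most $e^{-nk\iota}$. Therefore

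$$p_{a,n}(b)\le\frac{Z_n(H_n+\iota)}{Z_n(H_n)}\le\frac{Z_n(v+\iota)}{Z_n(v)}.$$

The second inequality holds because the Laplace transform $Z_n$ is log-convex. By (16), the last ratio has exponential rate $A(h^{-1}(v+\iota))-A(h^{-1}(v))$. This tends to $-K_{\inf}(\theta_a,b)$ as $\delta\downarrow0$.

If the effective shape equals $k_a$, then $|\bar X-\mu_a|\le\delta$ and $|H_n-h(k_a)|\le\delta$ with probability at least $1-Ce^{-cn}$. Let $q$ be the projected shape of $\theta_a$ at $b$. For $\delta<h(k_a)$, Lemma 6 gives on this event

$$p_{a,n}(b)\ge\frac{c\,L_n(b+\delta,q)}{n\,Z_n(h(k_a)-\delta)}.$$

By (15) and (16), the exponential rate of the right side is within $\epsilon/2$ of $A(q)-A(k_a)$ once $\delta$ is small. In both parts, enlarging $C$ covers the finitely many small $n$. □

## B Proof of the pessimism-odds theorem

Scale so that $\mu^\star=1$, and fix $b'\in(b,1)$. To each $\theta=(m,k)$ with $m<b$ we assign a parameter $\vartheta(\theta)$ in a fixed compact subset of $(b,\infty)\times(0,\infty)$. We also find a bound $\varrho(\theta)$ such that $\mathbb E_P[f_\theta/f_{\vartheta(\theta)}]\le\varrho(\theta)$ for every law $P$ allowed for the optimal arm. Lemma 6, Tonelli's theorem and successive conditioning then give

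$$\mathbb E\,\frac{1-p_{a^\star,n}(b)}{p_{a^\star,n}(b)}\le Cn\int_{m<b}\mathbb E\,\frac{L_n(\theta)}{L_n(\vartheta(\theta))}\,\pi(d\theta)\le Cn\int_{m<b}\varrho(\theta)^n\,\pi(d\theta).\tag{18}$$

Put $d(\theta)=\min(k,m^{\lambda/2})$. We split the integral at $d(\theta)=\epsilon$, with $\epsilon$ chosen in Step 1.

**Step 1: the region $d(\theta)\le\epsilon$.** Take $\vartheta=(1,\lambda/2)$. Assumption 2 and (2) give

$$\mathbb E_P\frac{f_\theta}{f_\vartheta}\le C\,\mathbb E_\theta\big[X^{\lambda/2}e^{-\lambda X/2}\big]+C\sup_{1/2\le x\le2}xf_\theta(x).$$

By (3), $xf_\theta(x)\le k$, so both terms are at most $Ck$.

Suppose also that $m\le1/8$. Jensen's inequality bounds the first term by $Cm^{\lambda/2}$. In the second term $x/m\ge4$, so

$$xf_\theta(x)\le ke^{-k\mathcal I(x/m)}\le1/\mathcal I(x/m)\le Cm.$$

For $\epsilon\le8^{-\lambda/2}$, we may therefore take $\varrho=C_1d$ throughout the region, with $C_1$ independent of $\epsilon$. Reduce $\epsilon$ until $C_1\epsilon\le1/2$ and $\epsilon^{2/\lambda}<b$. Since $d^2\le\min(k,1)m^{\lambda/2}$, the region contributes at most

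$$2^{2-n}C_1^2\int_0^\infty\min(k,1)w(k)\,dk\int_0^1m^{\lambda/2-1}dm\le C2^{-n}$$

to the last integral in (18).

**Step 2: the remaining region.** Here $k>\epsilon$ and $m_0:=\epsilon^{2/\lambda}<m<b$. This set has finite prior mass by Assumption 1. Take $\vartheta(\theta)=(b',q)$, where $q$ is the projected shape at $b'$. Since

$$\mathcal I(b/b')\le h(q)\le h(\epsilon)+\mathcal I(m_0/b'),$$

the shape $q$ stays in a compact interval $[q_-,q_+]\subset(0,\infty)$.

Let $\alpha,\beta$ be the exponents of $e_{\theta,b'}$ in (6). From $\mathcal I(b/b')\le h(q)-h(k)\le V(q_-)\alpha$, we get $\alpha\ge\alpha_0>0$. We also have

$$\alpha<\beta b'<\beta\le k/m_0\le\alpha(1+q_+/\alpha_0)/m_0.$$

Hence $\alpha/\beta\in[r_0,1)$ for a constant $r_0>0$. By (9),

$$\mathbb E_P\,e_{\theta,b'}\le\sup_\kappa\exp\{\Phi_1(\kappa)-\Phi_{b'}(q)\}.$$

**Step 3: uniform contraction.** By (8), $\Phi_1'(\kappa)\ge h(\kappa)-h(\alpha_0)-\mathcal I(r_0)$. This is positive below a constant $\kappa_0>0$, so the supremum can be restricted to $\kappa\ge\kappa_0$. For these $\kappa$ and for $\mu\in[b',1]$,

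$$\partial_\mu\Phi_\mu(\kappa)=-\frac{\kappa(\beta\mu-\alpha)}{\mu(\kappa+\beta\mu)}\le-\frac{\kappa\beta}{\kappa+\beta}(\mu-b')\le-c_0(\mu-b'),\qquad c_0=\frac{\kappa_0\alpha_0}{\kappa_0+\alpha_0}.$$

Integrate in $\mu$, and apply Theorem 5 with $b'>m$:

$$\Phi_1(\kappa)\le\Phi_{b'}(\kappa)-\tfrac12c_0(1-b')^2\le\Phi_{b'}(q)-\tfrac12c_0(1-b')^2.$$

We may thus take $\varrho=\exp\{-c_0(1-b')^2/2\}<1$ on this region of finite prior mass. With Step 1 and (18), this proves (10). □

## C Proof of the sharp-regret theorem

Let $\mathcal F_t$ be the history through round $t$. All sums over $t$ run from the end of initialization to $T$.

**High draws.** Fix $b>\mu_a$, put $K_b=K_{\inf}(\theta_a,b)$, and take $\epsilon\in(0,K_b)$. Call a sample count $n$ bad if the upper bound of Lemma 8 fails. Each count is charged at most one pull, and the expected number of bad counts is bounded. At any other count $n\ge\log T/(K_b-\epsilon)$, a draw reaches $b$ with probability at most $1/T$. Hence

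$$\mathbb E\sum_t\mathbf 1\{A_t=a,\ \widetilde\mu_{a,t}\ge b\}\le\frac{\log T}{K_b-\epsilon}+C.\tag{19}$$

This argument applies to every arm, including the optimal one.

**Low draws.** We use the comparison of Agrawal & Goyal (2013). Let $b<\mu^\star$ and $p=p_{a^\star,N_{a^\star}(t-1)}(b)$. Conditional independence of the draws gives

$$\mathbb P(\text{all draws}<b\mid\mathcal F_{t-1})\le\frac{1-p}{p}\,\mathbb P(A_t=a^\star\mid\mathcal F_{t-1}).$$

Take expectations and sum over $t$. Each sample count of the optimal arm is charged at most once on the right. The sum is therefore at most $\sum_{n\ge2}Cn\rho^n<\infty$ by Theorem 7.

Combine this with (19) for $b\in(\mu_a,\mu^\star)$. Letting $T\to\infty$, then $\epsilon\downarrow0$ and $b\uparrow\mu^\star$, proves (12). No constant depends on the environment's strategy.

**Equality.** Fix an environment in which the effective shape equals $k_a$, and run TS forever. Take $b>\mu^\star$ and $\epsilon\in(0,1)$. Lemma 8 holds uniformly in the horizon. So the probability that count $n$ is ever reached and violates the lower bound of that lemma is at most $Ce^{-cn}$. Every $p_{a,n}(b)$ is positive, and Borel–Cantelli gives

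$$Y:=\inf_t\,p_{a,N_a(t-1)}(b)\,e^{N_a(t-1)(K_b+\epsilon)}>0\qquad\text{almost surely}.$$

Let $J_t$ indicate that all arms other than $a$ draw below $b$. This happens whenever the optimal arm is selected with a draw below $b$. By (12) for the suboptimal arms and (19) for the optimal arm, the expected number of other rounds is $O(\log T)$. Thus $\mathbb P(\sum_tJ_t\ge T/2)\to1$. Conditional independence also gives

$$\mathbb E\sum_tJ_t\,p_{a,N_a(t-1)}(b)\le\mathbb EN_a(T)=O(\log T).$$

Consider the event that $Y\ge y>0$, that $\sum_tJ_t\ge T/2$, and that $N_a(T)\le(1-\epsilon)\log T/(K_b+\epsilon)$. On it, the last sum is at least $yT^\epsilon/2$, so its probability tends to zero. Letting $y\downarrow0$ shows that

$$\liminf_T\frac{\mathbb EN_a(T)}{\log T}\ge\frac{1-\epsilon}{K_b+\epsilon}.$$

Finally, let $\epsilon\downarrow0$ and $b\downarrow\mu^\star$. □

## D Lockout constructions

### D.1 Proof of Proposition 14

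Scale so that $\mu=1$. Under $Q$, $\log X$ is normal with mean $-s$ and variance $2s$. Take $\theta=(e^{-u},k)$ and let $k\to\infty$. Under $P_\theta$, $\log X\to-u$ in $L^2$, so

$$\mathrm{KL}(P_\theta,Q)=A(k)+\tfrac12\log(4\pi s)+\frac{(u-s)^2}{4s}+o(1).$$

Put $v=h(k)+\mathcal I(e^{-u}/b)$. The second bound in (3) gives

$$K_{\inf}(\theta,b)=A(k)-\max_\kappa\{B(\kappa)-\kappa v\}\ge A(k)+\tfrac12\log(4\pi ev).$$

Since $(u-s)^2/(2s)=s+1-u$, we obtain

$$\liminf_{k\to\infty}\{K_{\inf}(\theta,b)-\mathrm{KL}(P_\theta,Q)\}\ge\frac12\log\frac{\mathcal I(e^{-u}/b)}{se^{s-u}}.$$

Under (14) this is positive, and Lemma 12 applies for large $k$.

At $b=1$, (14) reads $1+(u-1)e^u>se^s$. Both sides vanish at $s=0$. Their derivatives in $s$ are $(1+s)e^u$ and $(1+s)e^s$, and $u>s$. So (14) holds at $b=1$, and nearby by continuity.

If $Q$ belonged to $\mathcal S_1$, Theorem 5 would give $\mathbb E_Qe_{\theta,1}\le1$. Jensen's inequality would then give $\mathrm{KL}(P_\theta,Q)\ge K_{\inf}(\theta,1)$, a contradiction. □

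### D.2 Proof of Theorem 15, part 1

For $k\in(0,1/2)$, put

$$\theta=(b/k,\,k),\qquad k'=k^2\mu/b,\qquad Q=(1-k)P_{\mu,k}+kP_{\mu,k'}.$$

As $k\downarrow0$, we have $h(k)\sim1/k$ and $A(k)=\log k-1+o(1)$. The projected shape at $b$ satisfies $h(q)=h(k)+\mathcal I(1/k)\sim2/k$. Hence $q\sim k/2$ and $K_{\inf}(\theta,b)\to\log2$.

The laws $P_\theta$ and $P_{\mu,k'}$ have the same rate parameter $k'/\mu$. Under $P_\theta$, the variable $G=k'X/\mu$ is Gamma with shape $k$ and rate $1$. On $\{X\le\mu\}$,

$$\log(f_\theta/f_{\mu,k})\le kX/\mu\le k.$$

On $\{X>\mu\}$, the bounds $\Gamma(k')\le1/k'$ and $\Gamma(k)\ge1$ give

$$\log(f_\theta/f_{\mu,k'})=\log\frac{\Gamma(k')}{\Gamma(k)}+(k-k')\log G\le\log(1/k')+kG.$$

This second event has probability $\mathbb P(G>k')\le1-e^{-k'}(k')^k\le k'+k\log(1/k')$. Using one component of $Q$ on each event,

$$\mathrm{KL}(P_\theta,Q)\le-\log(1-k)+k+k^2+\Big\{k'+k\log\frac1{k'}\Big\}\log\frac1{kk'}=O(k\log^2k).\tag{20}$$

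For small $k$, the exponent in Lemma 12 exceeds $1-\delta$. □

### D.3 Proof of Theorem 15, part 2

Scale so that $\mu=1$. The law $(1+1/q,\,q+1)$ has $\zeta=1$ and projected shape $q$. Take $r$ slightly below $1+1/q$, and define $k$ by $h(k)=h(q)-\mathcal I(r)$. Then $\theta=(r,k)$ still has projected shape $q$.

Now $k<q+1$, so $r<k/(k-1)$. By Lemma 3, $F(k/(k-1),k)=0$, and $\partial_rF>0$ in a neighborhood of the starting point. Hence $F(r,k)<0$.

Let $f_\epsilon$ be the density of the two-point mixture, and put $B_\pm=B(q\pm\epsilon)$. By (2),

$$\log\frac{f_\epsilon(x)}{f_{1,q}(x)}=\frac{B_++B_-}2-B(q)+\log\cosh\Big\{\frac{B_+-B_-}2-\epsilon\,\mathcal I(x)\Big\}.$$

Since $0\le\log\cosh z\le z^2/2$, dominated convergence and (4) give

$$\mathbb E_\theta\log\frac{f_\epsilon}{f_{1,q}}=\frac{\epsilon^2}2\{\operatorname{Var}_\theta\mathcal I(X)-V(q)\}+o(\epsilon^2)=-\frac{\epsilon^2}2F(r,k)+o(\epsilon^2).$$

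This is positive for small $\epsilon$. The divergence from $P_\theta$ to the mixture is then below $K_{\inf}(\theta,1)$. Continuity in $b$ and Lemma 12 finish the proof. □

## E The optimal robust constant for costs

This appendix proves Theorem 16.

**Step 1: the lower bound and the Gamma case.** Replace $P_a$ by $Q\in\mathcal M_b$ with $b<\mu^\star$. Apply (13) with $Y=1-N_a(T)/T$. Uniform efficiency gives $\liminf_T\mathbb EN_a(T)/\log T\ge1/\mathrm{KL}(P_a,Q)$. For finite mixtures, this divergence is continuous under rescaling of $Q$, so $b=\mu^\star$ is covered too.

For a Gamma arm with $\mu^\star\le\mu_a(1-1/k_a)$, Theorem 5 applies at every $b\le\mu^\star$ and gives $K_a^-=K_{\inf}(\theta_a,\mu^\star)$. Otherwise it gives a strict inequality at $b=\mu^\star$. The ratio is unbounded by (20), since there $K_{\inf}(\theta,\mu)\ge K_{\inf}(\theta,b)\to\log2$.

**Step 2: a countable dual family.** Choose a countable dense subset of $C[0,\infty]$ whose members are Lipschitz in $\log x$. Shift each member by a constant so that $\sup_\kappa\mathbb E_{1,\kappa}e^g=1$, and call the result $\mathcal G$. We claim that every finite Gamma mixture $P$ satisfies

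$$\sup_{g\in\mathcal G}\mathbb E_P\,g(X/b)=K_{\rm mix}(P,b).\tag{21}$$

This is a form of the duality studied by Larsson et al. (2024). We prove it directly, with $b=1$.

Set $P_{1,0}=\delta_0$ and $P_{1,\infty}=\delta_1$. Then $\kappa\mapsto P_{1,\kappa}$ is weakly continuous on $[0,\infty]$, so the set $\overline{\mathcal M}$ of all its mixtures is convex and weakly compact. The function $\mathbb E_Pg-\log\mathbb E_Qe^g$ is continuous and concave in $g\in C[0,\infty]$, and continuous and convex in $Q$. Sion's (1958) theorem lets us exchange the supremum and the infimum. By the Donsker–Varadhan formula, the left side of (21) then equals $\min_{Q\in\overline{\mathcal M}}\mathrm{KL}(P,Q)$.

Since $P$ has a density, removing the atoms of a minimizer $Q$ and renormalizing does not increase the divergence. Approximate the remaining mixing measure weakly by finitely supported measures on $(0,\infty)$. The densities of the resulting $Q_j\in\mathcal M_1$ converge at every $x\ne1$, because $\kappa\mapsto f_{1,\kappa}(x)$ is bounded and continuous. As $\mathrm{KL}(P,P_{1,1})<\infty$, the reverse Fatou lemma gives

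$$\limsup_j\mathrm{KL}\big(P,(1-\epsilon)Q_j+\epsilon P_{1,1}\big)\le\mathrm{KL}(P,Q)-\log(1-\epsilon).$$

Letting $\epsilon\downarrow0$ proves (21).

**Step 3: the policy.** We use a mixture of supermartingales, as in the analysis of Agrawal et al. (2021). Add to $\mathcal G$ the functions $\log(1-z+zx)$ for rational $z\in(0,1]$, and enumerate the result as $g_1,g_2,\ldots$. Define

$$W_{a,n}(b)=\sum_j2^{-j}\exp\sum_{i\le n}g_j(X_{a,i}/b),\qquad\gamma_t=t\log^2(t+2).$$

At round $t$, play an arm with the smallest index $\inf\{b>0:W_{a,N_a(t-1)}(b)\le\gamma_t\}$.

Under any adaptive shapes, $W_{a^\star,N_{a^\star}(t)}(\mu^\star)$ is a nonnegative supermartingale starting at $1$. The optimal index therefore exceeds $\mu^\star$ with probability at most $1/\gamma_t$, which is summable.

Suppose that, for some $\delta,\ell>0$, a suboptimal arm satisfies

$$\mathbb P\Big(\inf_{b\le\mu^\star+\delta}\log W_{a,n}(b)<n\ell-C\Big)\le Ce^{-cn}.\tag{22}$$

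Outside this event, its index exceeds $\mu^\star$ as soon as $n\ell-C>\log\gamma_T$. Charging each sample count once gives $\mathbb EN_a(T)\le\ell^{-1}\log\gamma_T+O(1)$.

**Step 4: verifying (22).** First consider adaptive shapes bounded below. Take $b_1\in(\mu^\star,\mu_a)$ and $g(x)=\log(1-z+zx)$ with $z\le1/2$. Every allowed law satisfies

$$\mathbb E\,g(X/b_1)\ge z(\mu_a/b_1-1)-z^2\,\mathbb E(X/b_1-1)^2.$$

This is uniformly positive for small $z$. Since $g$ increases, (17) gives (22) with $\delta=b_1-\mu^\star$ and some $\ell>0$. The regret is thus logarithmic. The same function shows that $K_a^->0$.

Now let the arm be an iid finite mixture, and fix $\epsilon\in(0,K_a^-/3)$. Choose $b_0<\mu^\star$ with $\mathbb E\log(X/b_0)>K_a^-$. The function $\log x$ then handles all $b\le b_0$.

For each $b\in[b_0,\mu^\star]$, (21) supplies $g\in\mathcal G$ with $\mathbb Eg(X/b)>K_a^--\epsilon$. By the Lipschitz property, $g(x/b)$ changes by at most $\epsilon$, uniformly in $x$, on an open interval around $b$. Finitely many such intervals cover $[b_0,\mu^\star+\delta]$ for some $\delta>0$. Applying (17) to these finitely many functions gives (22) with $\ell=K_a^--3\epsilon$. Letting $\epsilon\downarrow0$ proves attainment. □

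**Existence of sharp cost policies.** Take a dense sequence $(\theta_j)$ of Gamma parameters. In Step 3, replace $W$ by the universal-inference statistic $\sum_j2^{-j}L_n(\theta_j)/\sup_\kappa L_n(b,\kappa)$ (Wasserman et al., 2020). On a constant-shape arm, its value at the true mean is dominated by a mean-one martingale.

By (15), its denominator is $\exp[nA(h^{-1}\{H_n+\mathcal I(\bar X/b)\})]$, which increases in $b\le\bar X$. Choosing $\theta_j$ near $\theta_a$ and using (17) gives (22) for every $\ell<K_{\inf}(\theta_a,\mu^\star)$. This policy is therefore sharp, and Theorem 15 applies to it.
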